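\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title[Schur monotonicity via the density]{Schur monotonicity for product measures via their density, with applications to sections of Orlicz balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_n$ be independent with an even density $\phi$, and let $H(a)=\E h(\sum\sqrt{a_i}X_i)$, where $h$ is a convex function of $x^2$. We prove that $H$ is convex whenever $\phi(\sqrt t)$ is log-convex. For laws of finite variance, this condition is also necessary for convexity to hold for all $n$ and $h$. Nothing is assumed on the Fourier transform. For bounded $\phi$ it follows that the diagonal hyperplane gives the smallest central section of the product measure. We use this to find the smallest and the largest central hyperplane sections of the Orlicz ball $\{\sum M(x_i)\le1\}$ when $0<\kappa\le xM''/M'\le1-\kappa$ and $n\ge n_0(\kappa)$. For unimodal $\phi$ with $\phi(\sqrt t)$ log-concave, we prove Schur monotonicity of all moments of order $p\ge1$. For the density $c_qe^{-|x|^q}$, $q>2$, this settles a conjecture of Eskenazis, Nayar and Tkocz.
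\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Two extremal problems lie behind this note. The first asks for the smallest and the largest central hyperplane sections of a symmetric convex body. For the unit ball of $\ell_p^n$ with $1\le p<2$, and $\theta\in S^{n-1}$, the answer is
\begin{equation}\label{MPK}
|B_p^n\cap(1,\dots,1)^\perp|\le|B_p^n\cap\theta^\perp|\le|B_p^n\cap e_1^\perp|.
\end{equation}
Meyer and Pajor \cite{MP} proved the upper bound, and the lower bound for $p=1$. The general lower bound is due to Koldobsky \cite{Kol}. For $p>2$ the picture is different, see \cite{Ball,ENTd,BE}.

The proofs of \eqref{MPK} use the homogeneity of $|x|^p$ to trade the ball for the product density $\prod e^{-|x_i|^p}$. This leads to the following question of Malliaris \cite{Mal}. The extremality of coordinate directions in it had been studied by Barthe \cite{Bar}, using peakedness.

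\smallskip
\emph{Question.} Given a density $\phi$ on $\R$, which $\theta\in S^{n-1}$ extremize $\int_{\theta^\perp}\prod_i\phi(x_i)\,dx$?
\smallskip

The second problem is to compare the moments of
\[
S_a=\sqrt{a_1}X_1+\dots+\sqrt{a_n}X_n
\]
for i.i.d.\ symmetric $X_i$, as $a$ varies. Lata{\l}a and Oleszkiewicz \cite{LO} showed that for uniform variables $\E|S_a|^p$ is Schur concave in $a$ if $p\ge2$, and Schur convex if $1\le p\le2$. For Gaussian mixtures, which include the densities $c_qe^{-|x|^q}$ with $q\le2$, the monotonicity is reversed \cite{AH,ENT}. Eskenazis, Nayar and Tkocz conjectured that the result for uniform variables holds for every $q>2$ \cite[after Question 6]{ENT}. They later obtained the resulting sharp Khinchin constants by another route \cite{ENTs}.

Malliaris treats the two problems together through the functionals
\[
H(a)=\E h(S_a).
\]
For positive definite $h$ and positive integrable $\hat\phi$, he shows that $H$ is log-convex if $\hat\phi(\sqrt t)$ is log-convex, and Schur concave if $\hat\phi(\sqrt t)$ is log-concave. Outside Gaussian mixtures these conditions are hard to read off from $\phi$. They are also fragile: a jump of $\phi''$ can already make $\hat\phi$ change sign. Our purpose is to show that the two conditions can be imposed on $\phi$ itself.

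\subsection{Main results and organization}
Let $\cC$ be the class of even functions $h$ such that $h(\sqrt t)$ is convex on $(0,\infty)$. This class takes the place of the positive definite functions. Throughout, $a$ ranges over $[0,\infty)^n\setminus\{0\}$, and whenever $H$ appears we assume that every $h(S_a)$ is integrable.

\begin{theorem}\label{convex}
Let $X_1,\dots,X_n$ be independent with even densities $\phi_1,\dots,\phi_n$. If every $\phi_i(\sqrt t)$ is log-convex on $(0,\infty)$, then $H$ is convex for every $h\in\cC$.

Conversely, let the $X_i$ be i.i.d.\ with an even density $\phi$ and finite variance. If $H$ is convex for every $n$ and every bounded $h\in\cC$, then $\phi(\sqrt t)$ is log-convex, after a change on a null set.
\end{theorem}

For $\phi=e^{-V}$ the hypothesis says only that $V'(x)/x$ is non-increasing on $(0,\infty)$. By contrast, being a Gaussian mixture is a condition on all the derivatives of $\phi$. In the log-concave case we prove the following.

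\begin{theorem}\label{concave}
Let $X_1,\dots,X_n$ be i.i.d.\ with an even density $\phi$ such that $\phi(\sqrt t)$ is log-concave on $(0,\infty)$. Then $H$ is Schur concave in each of the following cases.

\noindent$\bullet$ Both $\phi$ and $h$ belong to $\cC$.

\noindent$\bullet$ $\phi$ is non-increasing on $(0,\infty)$, and $h$ is an even $C^1$ function of polynomial growth with $h'$ convex on $[0,\infty)$.
\end{theorem}

Let $f_a$ be the density of $S_a$. The integral in the Question is $f_a(0)$ with $a=(\theta_1^2,\dots,\theta_n^2)$, and we obtain an answer for two classes of measures.

\begin{corollary}\label{sections}
Let the $X_i$ be i.i.d.\ with a bounded, continuous, even density $\phi$.

\noindent$\bullet$ If $\phi(\sqrt t)$ is log-convex, then $f_a(0)^{-2}$ is concave in $a$. In particular, the section orthogonal to $(1,\dots,1)$ is minimal and the one orthogonal to $e_1$ is maximal.

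\noindent$\bullet$ If $\phi(\sqrt t)$ is log-concave and convex, then $f_a(0)$ is Schur concave, and the two directions exchange roles.
\end{corollary}

Next come moments and entropy. We write $G$ for a standard Gaussian variable and $\mathrm{Ent}(S_a)=-\int f_a\log f_a$.

\begin{corollary}\label{moments}
Let the $X_i$ be i.i.d.\ with an even density $\phi$ such that $\phi(\sqrt t)$ is log-convex.

\noindent$\bullet$ Let $p>-1$, $p\ne0$, and $\E|X_1|^p<\infty$. Then $\|S_a\|_p^2$ is concave in $a$ for $p\le2$ and convex for $p\ge2$. If $\E X_1^2=1$ and $\sum a_i=1$, then $\|S_a\|_p$ lies between $\|X_1\|_p$ and $\|G\|_p$.

\noindent$\bullet$ If $\phi$ is bounded and has finite variance, then $e^{2\mathrm{Ent}(S_a)}$ is concave in $a$.
\end{corollary}

Concavity of the entropy was conjectured in \cite{BNT} for two i.i.d.\ log-concave summands. Eskenazis and Gavalakis \cite{EG} proved it for Gaussian mixtures, while Luo \cite{Luo} found log-concave counterexamples.

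The second case of Theorem \ref{concave} gives the conjecture of Eskenazis, Nayar and Tkocz.

\begin{corollary}\label{ENTconj}
Let $q>2$, and let $Y$ be uniform on $B_q^n$ or have i.i.d.\ coordinates with density $c_qe^{-|x|^q}$. Then $\E|\sum\sqrt{a_i}Y_i|^p$ is Schur concave in $a$ for $p\ge2$ and Schur convex for $1\le p\le2$.
\end{corollary}

Our main geometric application extends \eqref{MPK} to bodies whose defining function is not homogeneous. Let $M$ be an even convex function vanishing only at $0$, with $M'$ locally absolutely continuous on $(0,\infty)$. Its Orlicz ball is $B_M^n=\{x\in\R^n:\sum M(x_i)\le1\}$.

\begin{theorem}\label{orlicz}
For every $\kappa\in(0,\frac12]$ there is $n_0(\kappa)$ with the following property. Suppose that $n\ge n_0(\kappa)$ and
\begin{equation}\label{index}
\kappa\le\frac{xM''(x)}{M'(x)}\le1-\kappa\qquad\text{for almost every }x>0.
\end{equation}
Then for every $\theta\in S^{n-1}$,
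\[
|B_M^n\cap(1,\dots,1)^\perp|\le|B_M^n\cap\theta^\perp|\le|B_M^n\cap e_1^\perp|.
\]
Equality holds on the left only if all $|\theta_i|$ are equal, and on the right only if $\theta=\pm e_i$ for some $i$.
\end{theorem}

For $M=|x|^p$ the ratio in \eqref{index} is the constant $p-1$. In the theorem it may be any measurable function with values in $[\kappa,1-\kappa]$.

Section \ref{prelim} collects the tools. Section \ref{product} proves the statements on product measures. Its main step is formula \eqref{hessian}, which writes the Hessian of $H$ as the expectation of a non-negative quantity once the variables are lifted to $\R^5$. Section \ref{balls} proves Theorem \ref{orlicz}, and Section \ref{final} discusses the limits of the results.

\section{Preliminary notions}\label{prelim}

\subsection{Schur monotonicity}
We refer to \cite{MOA} for majorization. We write $a\prec b$ if $a$ is a convex combination of permutations of $b$. A function is Schur convex if it preserves this order, and Schur concave if it reverses it. Symmetric convex functions are Schur convex. A symmetric function is Schur concave if it does not decrease when two coordinates are brought closer with their sum fixed.

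We also use that a positive $1$-homogeneous function on a convex cone is concave if its superlevel sets are convex, and convex if its sublevel sets are convex.

\subsection{Convex functions of $x^2$}
For $s>0$ put $k_s(x)=(s-x^2)_+$. We need the following form of the standard criterion for the convex order.

\begin{lemma}\label{reduce}
Let $Y,Y'$ have densities, with $\E Y^2=\E Y'^2\in(0,\infty]$ and $\E k_s(Y)\le\E k_s(Y')$ for all $s>0$. Then $\E h(Y)\le\E h(Y')$ for every $h\in\cC$ such that $h(Y)$ and $h(Y')$ are integrable. The inequality is strict if the second moments are finite, $|Y|$ and $|Y'|$ differ in law, and $h(\sqrt t)$ is strictly convex.
\end{lemma}

\begin{proof}
Let $\Psi(t)=h(\sqrt t)$ and let $\nu$ be the measure $\Psi''$. Up to an affine function, $\Psi(t)$ equals $\int_{(0,1]}(s-t)_+\,d\nu(s)+\int_{(1,\infty)}(t-s)_+\,d\nu(s)$. For finite second moments this gives
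\[
\E h(Y')-\E h(Y)=\int\big(\E k_s(Y')-\E k_s(Y)\big)\,d\nu(s).
\]
The integrand is continuous and non-negative. It vanishes identically only if $|Y|$ and $|Y'|$ have the same law. Both claims follow in this case.

If the second moments are infinite, integrability forces $\Psi'(\infty)=0$, so $\Psi$ is non-increasing. Then $(\Psi-\Psi(L))_+$ is a positive mixture of the functions $(s-t)_+$, and we let $L\to\infty$.
\end{proof}

\subsection{Lifting to $\R^5$}
Let $\eta$ be the first coordinate of a uniform point of $S^4$. Its density is $\frac34k_1$. The facts below are classical in nature, see \cite{Wil} for multiply monotone functions. Rotation invariant lifts were used for Khinchin inequalities in \cite{KK,BC}.

\begin{lemma}\label{lift}
\textup{(i)} If $h(x)=\Psi(x^2)$ with $\Psi$ smooth, then $\E h^{(4)}(r\eta)=12\Psi''(r^2)$ for all $r\ge0$.

\textup{(ii)} If $P$ is smooth on $[0,\infty)$ and $P,P',P''$ decay exponentially, then
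\[
P(x^2)=\pi^{-2}\int_{\R^4}P''(x^2+|z|^2)\,dz.
\]

\textup{(iii)} The convolution of two probability densities in $\cC$ agrees almost everywhere with a density in $\cC$.
\end{lemma}

\begin{proof}
For (i), integration by parts gives
\[
\int_{-r}^r(r^2-x^2)h^{(4)}(x)\,dx=4\big(rh''(r)-h'(r)\big)=16r^3\Psi''(r^2).
\]
In (ii), the right side equals $\int_0^\infty sP''(x^2+s)\,ds=P(x^2)$.

A density in $\cC$ decreases to zero at infinity, so it is a positive mixture of the $k_s$. Hence these are exactly the densities of the variables $R\eta$, with $R>0$ independent of $\eta$. Equivalently, they are the densities of first coordinates of rotation invariant vectors in $\R^5$ with no atom at the origin. This class is closed under independent sums, which proves (iii).
\end{proof}

\section{Product measures and their densities}\label{product}

\subsection{The log-convex case}

\begin{proof}[Proof of the first part of Theorem \ref{convex}]
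We apply Lemma \ref{reduce} to $S_{\lambda a+(1-\lambda)b}$ and the corresponding mixture of the laws of $S_a$ and $S_b$. It is therefore enough to treat $h=k_s$. By uniform approximation, we may instead take $h(x)=\Psi(x^2)$ with $\Psi$ smooth, convex, and zero for large $t$.

Write $\phi_i(x)=F_i(x^2)$. The convex function $\log F_i$ tends to $-\infty$, so it is the supremum of countably many affine functions with negative slopes. Take the maximum of the first $N$ of them, and average it over $[t,t+1/N]$ against a smooth kernel. The result lies below $\log F_i$ and converges to it pointwise. After normalization, the corresponding densities converge to $\phi_i$ in $L^1$. Since $h$ is bounded, we may assume that each $F_i$ is smooth and log-convex on $[0,\infty)$, has $F_i'<0$, and is an exponential for large $t$. In particular
\begin{equation}\label{hankel}
F_iF_i''\ge(F_i')^2>0.
\end{equation}

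For $\psi(x)=P(x^2)$, with $P$ smooth and exponentially decaying, define
\[
J\psi(x)=\frac12\int_x^\infty y\psi(y)\,dy=\frac14\int_{x^2}^\infty P(t)\,dt.
\]
Up to a constant, this is the zero bias transform of \cite{GR}. For smooth $g$ with bounded derivatives and $a>0$, integration by parts gives
\[
\frac{d}{da}\int g(\sqrt a\,x)\psi(x)\,dx=\int g''(\sqrt a\,x)J\psi(x)\,dx.
\]
Let $J_i$ denote $J$ acting on the $i$-th variable, and let $\Phi(x)=\prod_l\phi_l(x_l)$. On $(0,\infty)^n$ we obtain
\begin{equation}\label{second}
\partial_i\partial_jH(a)=\int_{\R^n}h^{(4)}\Big(\sum_l\sqrt{a_l}\,x_l\Big)\,J_iJ_j\Phi(x)\,dx.
\end{equation}

We now lift every factor of $J_iJ_j\Phi$ to $\R^5$ by Lemma \ref{lift}(ii). The lifts of $\phi_l$, $J\phi_l$ and $J^2\phi_l$ are, respectively,
\[
\frac{F_l''(|w|^2)}{\pi^2},\qquad-\frac{F_l'(|w|^2)}{4\pi^2},\qquad\frac{F_l(|w|^2)}{16\pi^2}.
\]
The first is a probability density. Let $W_1,\dots,W_n$ be independent vectors with these densities, and set
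\[
W=\sum_l\sqrt{a_l}\,W_l,\qquad u_l=-\frac{F_l'}{4F_l''}(|W_l|^2),\qquad v_l=\frac{F_l}{16F_l''}(|W_l|^2).
\]
Then \eqref{second} equals $\E[h^{(4)}(\langle W,e_1\rangle)u_iu_j]$ for $i\ne j$, and $\E[h^{(4)}(\langle W,e_1\rangle)v_i]$ for $i=j$.

Given $|W_1|,\dots,|W_n|$, the vector $W$ is rotation invariant. So Lemma \ref{lift}(i) yields, for every $b\in\R^n$,
\begin{equation}\label{hessian}
\sum_{i,j}b_ib_j\,\partial_i\partial_jH(a)=12\,\E\bigg[\Psi''(|W|^2)\bigg(\Big(\sum_ib_iu_i\Big)^2+\sum_ib_i^2\,(v_i-u_i^2)\bigg)\bigg].
\end{equation}
The inequality $v_i\ge u_i^2$ is exactly \eqref{hankel}. Thus $H$ is convex on $(0,\infty)^n$, and by continuity on its whole domain.
\end{proof}

The converse rests on the following lemma, which needs no moment assumption.

\begin{lemma}\label{converse}
Let $X$ have the even density $F(x^2)$, and let $G$ be independent of $X$. Suppose that $K(a,v)=\E h(\sqrt aX+\sqrt vG)$ is convex on $(0,\infty)\times[0,\infty)$ for every bounded $h\in\cC$. Then $F$ agrees almost everywhere with a log-convex function.
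\end{lemma}

\begin{proof}
Let $\zeta\ge0$ be smooth with compact support in $(0,\infty)$. Let $\Psi$ solve $t^{3/2}\Psi''=\zeta$ and vanish for large $t$. Then $h(x)=\Psi(x^2)$ lies in $\cC$ and is smooth with compact support, so $K$ is $C^2$ up to $v=0$.

We have $\frac12h''(x)=(L\Psi)(x^2)$, where $L\Psi=2\sqrt t\,(\sqrt t\,\Psi')'$. Moreover $\sqrt t\,(L\Psi)'=2\zeta'$ and $L^2\Psi=4\sqrt t\,\zeta''$. The heat equation and the substitution $t=x^2$ give, at $(a,v)=(1,0)$,
\[
K_{aa}=\int_0^\infty\zeta F\,dt,\qquad K_{av}=2\int_0^\infty\zeta'F\,dt,\qquad K_{vv}=4\int_0^\infty\zeta''F\,dt.
\]
Convexity in the direction $(c,\frac12)$ now reads
\[
0\le\int_0^\infty(c^2\zeta+2c\zeta'+\zeta'')F\,dt=\int_0^\infty(e^{ct}\zeta)''\,e^{-ct}F\,dt.
\]
Hence $F$ has a continuous version such that $e^{-ct}F(t)$ is convex for every real $c$. This property is equivalent to log-convexity.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{convex}]
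Let $\sigma^2=\E X_1^2$. Restrict $H$ to the weights $(a,\frac v{N\sigma^2},\dots,\frac v{N\sigma^2})\in\R^{N+1}$ and let $N\to\infty$. By the central limit theorem, the hypothesis of Lemma \ref{converse} holds.
\end{proof}

\subsection{The log-concave case}
We begin with two summands. The idea of rotating two coordinates, under either of our conditions on $\phi$, goes back to the work of Benveniste, Goursat and Ruget on blind deconvolution \cite{BGR}. See also \cite{PKM}, where the two classes are called strongly super- and sub-Gaussian.

\begin{lemma}\label{rotation}
Let $X,Y$ be i.i.d.\ with density $F(x^2)$, where $F$ is log-concave. Let $g\in\cC$ be continuous and of polynomial growth. Then $\vartheta\mapsto\E g(X\cos\vartheta+Y\sin\vartheta)$ is non-decreasing on $[0,\pi/4]$.
\end{lemma}

\begin{proof}
The function $F$ is bounded and decays exponentially, so the integrals below converge. Set
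\[
u_\rho(\alpha)=F(\rho^2\cos^2\alpha)F(\rho^2\sin^2\alpha),\qquad v_\rho(\alpha)=g(\rho\cos\alpha)+g(\rho\sin\alpha).
\]
Both functions are even and $\pi/2$-periodic. On $[0,\pi/4]$ the first is non-decreasing, by log-concavity, and the second is non-increasing, by convexity. In polar coordinates the expectation is
\[
\frac12\int_0^\infty\rho\int_0^{2\pi}u_\rho(\alpha)\,v_\rho(\alpha-\vartheta)\,d\alpha\,d\rho.
\]
On the circle $\R/\frac\pi2\mathbb Z$, the superlevel sets of the two factors are arcs centred at $\pi/4$ and at $\vartheta$. The overlap of two arcs does not decrease as their centres approach each other. Integrating over the levels proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{concave}]
Fix $a_1+a_2$ and $a_3,\dots,a_n$. Put $U=\sum_{i\ge3}\sqrt{a_i}X_i$ and $g(x)=\E h(x+U)$. By Lemma \ref{rotation}, it suffices to show that $g\in\cC$.

In the first case, Lemma \ref{reduce} lets us take $h=k_s$. Then $g$ is continuous, and it is a multiple of a convolution of densities in $\cC$. So $g\in\cC$ by Lemma \ref{lift}(iii).

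In the second case, $U$ is symmetric and unimodal, being a sum of independent variables with these properties. Its law is therefore a mixture of uniform laws on intervals $[-r,r]$, and we may treat each $r\ge0$ separately, as in \cite{LO}. We must show that $g'(x)/x$ is non-decreasing on $(0,\infty)$. For $r=0$ this holds because $h'$ is convex and $h'(0)=0$. For $r>0$,
\[
\frac{g'(x)}x=\frac{h(r+x)-h(r-x)}{2rx}=\frac1{2r}\int_0^1\big(h'(r+sx)+h'(r-sx)\big)\,ds.
\]
The function $y\mapsto h'(r+y)+h'(r-y)$ is locally absolutely continuous. For almost every $y>0$ its derivative is $h''(r+y)-h''(|r-y|)\ge0$, and the claim follows.
\end{proof}

\subsection{Sections, moments and entropy}

\begin{proof}[Proof of Corollary \ref{sections}]
The density $f_a$ is continuous, so
\[
f_a(0)=\lim_{s\to0^+}\tfrac34s^{-3/2}\,\E k_s(S_a).
\]
In the second case, Theorem \ref{concave} gives the claim. In the first case, Theorem \ref{convex} shows that $f_a(0)$ is convex in $a$. It is also positive and homogeneous of degree $-\frac12$, so $f_a(0)^{-2}$ is concave. The extremal directions come from $(\frac1n,\dots,\frac1n)\prec a\prec e_1$, valid when $\sum a_i=1$.
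\end{proof}

We record a Gaussian comparison for later use. Let $\phi(\sqrt t)$ be log-convex with variance $\sigma^2<\infty$, and let $\sum a_i=1$. Padded with zeros, $a$ majorizes $(\frac1N,\dots,\frac1N)$ for every $N\ge n$. Theorem \ref{convex} and the central limit theorem give
\begin{equation}\label{gauss}
\E h(\sigma G)\le\E h(S_a)\le\E h(X_1)
\end{equation}
for $h=k_s$. By Lemma \ref{reduce}, the same holds for all $h\in\cC$ for which the three terms are finite. Moreover, $\E h(\sigma G)<\E h(X_1)$ if $X_1$ is not Gaussian and $h(\sqrt t)$ is strictly convex.

\begin{proof}[Proof of Corollary \ref{moments}]
The moments $\E|S_a|^p$ are finite. For $p<0$ this follows from unimodality, which gives $\E|X_1+w|^p\le\E|X_1|^p$ for all $w$. The class $\cC$ contains $|x|^p$ for $p<0$ and $p\ge2$, and $-|x|^p$ for $0<p\le2$. The first point now follows from Theorem \ref{convex}, the $1$-homogeneity of $\|S_a\|_p^2$, and \eqref{gauss}.

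For the second point, fix $b$. Theorem \ref{convex}, applied to $X_1,\dots,X_n,G$, shows that $S_b$ satisfies the hypothesis of Lemma \ref{converse}. Hence $\log f_b\in\cC$, and $|\log f_b(x)|\le C(1+x^2)$ because $f_b$ is bounded. We finish as in \cite{EG}. We have $\mathrm{Ent}(S_a)\le-\E\log f_b(S_a)$, with equality for $a=b$, and the right side is concave in $a$. So the entropy is a minimum of concave functions. Since $e^{2\mathrm{Ent}(S_a)}$ is $1$-homogeneous, it is concave as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ENTconj}]
The function $e^{-t^{q/2}}$ is decreasing and log-concave. Apply the second case of Theorem \ref{concave} to $h=|x|^p$ for $p\ge2$ and to $h=-|x|^p$ for $1<p\le2$, and then let $p\to1$. By integration in polar coordinates, the $p$-th moments for the ball and for the product measure differ by a factor independent of $a$.
\end{proof}

\subsection{Examples}

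\noindent$\bullet$ \textbf{The log-convex case.} Up to normalization, this class is closed under sums, products and maxima, and it contains all Gaussian mixtures. It also contains the Huber density $\phi\propto e^{-V}$, where $V'(x)=\min(x,1)$ for $x>0$. There $\phi''$ jumps at $\pm1$, and three integrations by parts give $\int\cos(\xi x)\phi(x)\,dx=c\,\xi^{-3}\sin\xi+o(\xi^{-3})$ with $c\ne0$. So the Fourier transform changes sign. On the other hand, the density $2(1-|x|)_+^3$ satisfies the Fourier condition \cite[Section 3.3]{Mal} but not ours. Neither criterion contains the other.

\smallskip
\noindent$\bullet$ \textbf{The log-concave case.} The function $\phi(\sqrt t)$ is both log-concave and convex for $\phi\propto e^{-x^2-cx^4}$ with $0\le c\le\frac12$, and for $\phi\propto(1-x^2)_+^\beta$ with $\beta\ge1$. For these measures the diagonal section is maximal in every dimension. When $2\beta$ is an integer, the latter laws are marginals of spheres, the setting of \cite{BC}.

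\section{Sections of Orlicz balls}\label{balls}

We compare the ball with a Gibbs product measure, as is done for its volume in \cite{KP,BW}. The results of Section \ref{product} then locate the extremizers approximately, and two local arguments locate them exactly. The constants $c,C>0$ below depend only on $\kappa$.

\subsection{The Gibbs measure}
Condition \eqref{index} says that $M'(x)/x^\kappa$ is non-decreasing and $M'(x)/x^{1-\kappa}$ is non-increasing. In particular $M\le xM'\le2M$. If $X$ has density proportional to $e^{-\lambda M}$, then $\lambda\E XM'(X)=1$, so $\lambda\E M(X)\in[\frac12,1]$. By continuity we can choose $\lambda$ with $\E M(X)=1/n$. Take $x_0>0$ with $M(x_0)=1/n$, and set $V(x)=\lambda M(x_0x)$.

From now on $X$ has density $\phi=e^{-V}/Z$, and $m=\E V(X)$. Then $m=V(1)\in[\frac12,1]$, and $B_M^n$ is a dilate of
\[
K=\Big\{x\in\R^n:\sum V(x_i)\le nm\Big\}.
\]

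Let $\cV$ be the set of even convex $V$ satisfying \eqref{index}, with $V(0)=0$ and $V(1)\in[\frac12,1]$. For $V\in\cV$ we have $V'(1)\in[\frac12,2]$, and therefore
\[
\tfrac12\min(x,1)\le V'(x)\le2\max(x^\kappa,x),\qquad x>0.
\]
So $\cV$ is compact for locally uniform convergence of $V$ and $V'$. All moments of $X$ are bounded on $\cV$ and depend continuously on $V$. For $V\in\cV$ the function $V(\sqrt t)$ is strictly concave. Thus $\phi(\sqrt t)$ is log-convex and $X$ is not Gaussian.

Put $\sigma^2=\E X^2$, $\beta=\mathrm{Var}\,V(X)$ and
\[
\chi(\xi,\tau)=\E e^{i\xi X+i\tau(V(X)-m)}.
\]
The variables $X$ and $V(X)$ are uncorrelated. Hence near the origin, uniformly on $\cV$,
\begin{equation}\label{taylor}
\log\chi(\xi,\tau)=-\tfrac12(\sigma^2\xi^2+\beta\tau^2)+O(|\xi|^3+|\tau|^3).
\end{equation}

\begin{lemma}\label{decay}
For $V\in\cV$ we have $|\chi(\xi,\tau)|\le C\frac{1+\tau^2}{1+\xi^2}$ and $|\chi(\xi,\tau)|\le(1+\xi^2+\tau^2)^{-c}$.
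\end{lemma}

\begin{proof}
The first bound follows from two integrations by parts, since $\E V''(X)=\E V'(X)^2\le C$.

For $R\ge1$ we have $V''\ge\kappa/(2R)$ almost everywhere on $[-R,R]$. As $\phi$ is bounded and unimodal, van der Corput's second derivative estimate gives $|\chi|\le C(R/|\tau|)^{1/2}+Ce^{-R/2}$. Taking $R=|\tau|^{1/2}$, we get $|\chi|\le C|\tau|^{-1/4}$ for $|\tau|\ge1$. We use this when $|\tau|\ge|\xi|^{1/2}$, and the first bound otherwise. It follows that $|\chi|\le C(|\xi|+|\tau|)^{-1/8}$, which proves the second bound far from the origin.

Near the origin the second bound follows from \eqref{taylor}, since $\sigma^2$ and $\beta$ are bounded below on $\cV$. On the remaining annulus $|\chi|<1$, because $\xi X+\tau V(X)$ has no atoms. Compactness makes this uniform, and we conclude by decreasing $c$.
\end{proof}

\subsection{The section function of the ball}
Let $X_1,\dots,X_n$ be independent copies of $X$, and let $a_1\ge\dots\ge a_n\ge0$ with $\sum a_i=1$. Put $T=\sum(V(X_i)-m)$. The characteristic function of $(S_a,T/\sqrt n)$ is
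\[
P(\xi,u)=\prod_{i=1}^n\chi_i,\qquad\chi_i=\chi(\sqrt{a_i}\,\xi,u/\sqrt n).
\]
Let $A$ be a set of at least $n-2$ indices. For large $n$, Lemma \ref{decay} gives
\[
\prod_{i\in A}|\chi_i|\le\Big(1+\frac{u^2}n\Big)^{-c(n-2)/2}\prod_{i\in A}(1+a_i\xi^2)^{-c/2}\le\frac C{(1+u^2)^2}\prod_{i\in A}(1+a_i\xi^2)^{-c/2}.
\]
Let $\delta=\min(\frac14,\frac c{12})$. If $a_1\le\delta$, then $1+a_i\xi^2\ge(1+\delta\xi^2)^{a_i/\delta}$ and $\sum_Aa_i\ge\frac12$. Therefore
\begin{equation}\label{dom1}
\prod_{i\in A}|\chi_i|\le C(1+u^2)^{-2}(1+\xi^2)^{-3}\qquad\text{if }a_1\le\delta.
\end{equation}
If $a_1>\delta$, we apply the first bound of Lemma \ref{decay} to $\chi_1$. In both cases
\begin{equation}\label{dom2}
|P(\xi,u)|\le C(1+u^2)^{-1}(1+\xi^2)^{-1}.
\end{equation}

Thus $(S_a,T)$ has a continuous density $g$, with $\sqrt n\,g\le C$. Lebesgue measure has density $Z^ne^{nm+T}$ with respect to the law of $(X_1,\dots,X_n)$. Hence, for $\theta=(\sqrt{a_i})_i$ and almost every $s$,
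\[
|K\cap(\theta^\perp+s\theta)|=Z^ne^{nm}\int_{-\infty}^0e^tg(s,t)\,dt.
\]
Both sides are continuous at $s=0$. So $|K\cap\theta^\perp|$ equals, up to a factor independent of $a$,
\begin{equation}\label{I}
I(a)=\sqrt n\int_{-\infty}^0e^tg(0,t)\,dt=\frac1{4\pi^2}\iint\frac{P(\xi,u)}{1-iu/\sqrt n}\,d\xi\,du.
\end{equation}

\begin{lemma}\label{limit}
Along a sequence $n\to\infty$, let $V_n\to V$ in $\cV$, and let $a^n$ be ordered weights as above with $a_i^n\to\alpha_i$ for each $i$. Let $P_n,g_n,I_n$ refer to $V_n$, and let $X_i,\sigma,\beta,f_a$ refer to $V$. Then the variable
\[
\sum_i\sqrt{\alpha_i}\,X_i+\Big(1-\sum_i\alpha_i\Big)^{1/2}\sigma G
\]
has a continuous density $f$, and $\sqrt n\,g_n(s,t)\to(2\pi\beta)^{-1/2}f(s)$ locally uniformly. Moreover,
\[
I_n(a^n)\to(2\pi\beta)^{-1/2}f(0)\qquad\text{and}\qquad f_{a^n}(0)\to f(0).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the characteristic function of the displayed variable. Fix $(\xi,u)$ and a large $k$. The first $k$ factors of $P_n$ converge. For $i>k$ we have $a_i^n\le1/k$, so \eqref{taylor} applies to the other factors, with total error $O(|\xi|^3k^{-1/2}+|u|^3n^{-1/2})$. Letting $n\to\infty$ and then $k\to\infty$ gives $P_n(\xi,u)\to\Pi(\xi)e^{-\beta u^2/2}$.

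By \eqref{dom2} the convergence holds in $L^1$. Fourier inversion and \eqref{I} give the claims on $g_n$ and $I_n$. The same argument with $V_n=V$ and $u=0$ gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{orlicz}}
The section volume is continuous in $\theta$, so extremizers exist. It is also invariant under permutations and sign changes. Suppose that the theorem fails for arbitrarily large $n$. Then along a subsequence there are $V_n$ and $a^n$ as in Lemma \ref{limit} such that one of the following holds: every $a^n$ minimizes $I_n$ and has $a_1^n>a_n^n$, or every $a^n$ maximizes $I_n$ and has $a_1^n<1$.

\smallskip
\emph{Step 1: minimizers have $\alpha_1=0$.} Comparing with equal weights in Lemma \ref{limit} gives $f(0)\le(2\pi\sigma^2)^{-1/2}$. Suppose that $\alpha:=\alpha_1/2>0$. For large $n$,
\[
a^n\succ b^n:=\Big(\alpha,\frac{1-\alpha}{n-1},\dots,\frac{1-\alpha}{n-1}\Big).
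\]
Let $\gamma$ be the density of $\sqrt{1-\alpha}\,\sigma G$. By Corollary \ref{sections}, Lemma \ref{limit} and the strict form of \eqref{gauss},
\[
f(0)\ge\lim_nf_{b^n}(0)=\E\gamma(\sqrt\alpha\,X)>\E\gamma(\sqrt\alpha\,\sigma G)=(2\pi\sigma^2)^{-1/2}.
\]
This is a contradiction, so $\alpha_1=0$.

\smallskip
\emph{Step 2: minimizers have equal weights.} Write $a=a^n$, and let $\chi$ refer to $V_n$. Put $\psi(t)=\chi(\sqrt t,u/\sqrt n)$ for $t\ge0$. By symmetry, $e^{i\xi X}$ can be replaced by $\cos(\xi X)$ in the definition of $\chi$. All derivatives of $\cos\sqrt t$ are bounded on $[0,\infty)$. Hence the derivatives of $\chi(\sqrt t,\tau)$ of any fixed order are bounded, uniformly on $\cV$.

With $y=a_1\xi^2$ and $z=a_n\xi^2$, define $Q_n$ by
\[
\psi'(y)\psi(z)-\psi(y)\psi'(z)=\int_z^y\big(\psi''(t)\psi(z)-\psi'(t)\psi'(z)\big)\,dt=(a_1-a_n)\,\xi^2\,Q_n(\xi,u).
\]
Then $|Q_n|\le C$. Since $a_1\to0$, the functions $Q_n$ converge pointwise to
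\[
Q=\tfrac1{12}\big(\E X^4-3\sigma^4\big),
\]
where $X$ refers to the limit $V$. The strict form of \eqref{gauss}, with $h=x^4$, gives $Q>0$.

By \eqref{dom1} we may differentiate \eqref{I} and pass to the limit under the integral:
\begin{align*}
\frac1{a_1-a_n}\,\frac d{ds}\Big|_{s=0^+}I_n(a-se_1+se_n)
&=-\frac1{4\pi^2}\iint\frac{\xi^4\,Q_n\prod_{1<i<n}\chi_i}{1-iu/\sqrt n}\,d\xi\,du\\
&\longrightarrow-\frac Q{4\pi^2}\iint\xi^4e^{-(\sigma^2\xi^2+\beta u^2)/2}\,d\xi\,du<0.
\end{align*}
For large $n$ this contradicts the minimality of $a$.

\smallskip
\emph{Step 3: maximizers have $\alpha_1=1$.} Comparing with $e_1$ in Lemma \ref{limit} gives $f(0)\ge\phi(0)$. If $\alpha_1<1$, choose $\alpha$ with $\max(\alpha_1,\frac12)<\alpha<1$. Then $a^n\prec(\alpha,1-\alpha,0,\dots,0)$ for large $n$, and Corollary \ref{sections} gives
\[
f(0)\le\int_\R\phi(\sqrt\alpha\,x)\,\phi(\sqrt{1-\alpha}\,x)\,dx<\int_\R\phi(0)\phi(x)\,dx=\phi(0).
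\]
The strict inequality holds because $V(\sqrt t)$ is strictly concave. Hence $\alpha_1=1$.

\smallskip
\emph{Step 4: maximizers are coordinate vectors.} Write $a=a^n$ and $\varepsilon^2=(1-a_1)/a_1$, so that $0<\varepsilon\to0$. Let $\tilde g_n$ be the density $g$ formed from $V_n$ and the $n-1$ weights $a_i/(1-a_1)$, $i\ge2$. Let $m_n$ be the value of $m$ for $V_n$. Parametrizing $\theta^\perp$ by its last $n-1$ coordinates gives
\[
\frac{|K\cap\theta^\perp|}{|K\cap e_1^\perp|}=\sqrt{1+\varepsilon^2}\,\frac{B(\varepsilon)}{B(0)},\qquad B(r)=\sqrt{n-1}\iint_{t\le m_n-V_n(rs)}e^t\,\tilde g_n(s,t)\,ds\,dt.
\]
By Lemma \ref{decay}, $\int\tilde g_n(s,t)\,ds\le\int|\chi(0,\tau)|^{n-1}d\tau\le C/\sqrt n$. So $B(0)\le C$.

Along a further subsequence, Lemma \ref{limit} applies to $\tilde g_n$. Its limit density is even and continuous, so it is positive on some interval $[s_0,s_1]\subset(0,\infty)$. Hence $\sqrt{n-1}\,\tilde g_n$ is bounded away from zero on $[s_0,s_1]\times[0,1]$ for large $n$. Also $V_n(x)\ge\frac12x^{2-\kappa}$ on $[0,1]$, by \eqref{index}. With $c_1,c_2>0$ independent of $n$, we obtain
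\[
B(0)-B(\varepsilon)\ge c_1V_n(\varepsilon s_0)\ge c_2\,\varepsilon^{2-\kappa}.
\]
The ratio of the two sections is thus at most $\sqrt{1+\varepsilon^2}\,(1-c_2\varepsilon^{2-\kappa}/C)$. This is less than $1$ for large $n$, which contradicts maximality and completes the proof. \qed

\section{Final Remarks}\label{final}

\subsection{Other symmetric norms}
The norms in Theorem \ref{orlicz} are invariant under permutations and sign changes, and $\|x\|^2$ is concave in $(x_1^2,\dots,x_n^2)$. These properties alone do not make the diagonal section minimal, as an example in $\R^3$ shows.

Let $N$ be a smooth symmetric concave function on the plane $t_1+t_2+t_3=1$, within $0.01$ of $\min t_i$. For small $\varepsilon>0$, the formula
\[
\|x\|^2=|x|^2\Big(1+\varepsilon N\big(x_1^2/|x|^2,\,x_2^2/|x|^2,\,x_3^2/|x|^2\big)\Big)
\]
defines a norm with the above properties. A central section has area $\pi(1-\varepsilon\bar N)+O(\varepsilon^2)$, where $\bar N$ is the mean of $N(x_1^2,x_2^2,x_3^2)$ over the unit circle of the plane. The mean of $\min x_i^2$ is $\frac13-\frac{\sqrt3}{2\pi}<0.06$ on $(1,1,1)^\perp$. On $(1,1,0)^\perp$ it is $\frac14+\frac1{2\pi}(\arctan\frac1{\sqrt2}-\sqrt2)>0.12$. So the second section is the smaller one.

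\subsection{What is not proved}
The proof of Theorem \ref{orlicz} uses compactness and gives no explicit value of $n_0(\kappa)$. We do not know whether its lower bound holds in every dimension, or for every Orlicz function with $M(\sqrt t)$ concave.

In the second part of Corollary \ref{sections}, the convexity of $\phi(\sqrt t)$ cannot be dropped. This follows by approximating the uniform law, since the maximal section of the cube is orthogonal to $(1,1,0,\dots,0)$ \cite{Ball}. That convexity also fails for $e^{-|x|^q}$ with $q>2$. Our results therefore cover the moments of order $p\ge1$ on $B_q^n$, but not its maximal sections.

\end{document}
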